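# When Pooled Refitting Limits Feedback: A Sharp Iterated Logarithm for Frozen Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Treating a sequence of learned models as fixed can invalidate the pooled analysis of their honest evaluations. We determine how large this failure can be when the data are i.i.d., cohorts have equal size, and each of $K$ versions, together with its unnormalized weight, is computed from the earlier data without using their order. We assume no stability and no bound on the ratios of weights or variances. For large cohorts under a moment condition, the worst-case critical value of the frozen studentized statistic is $(1+o(1))\sqrt{2\log\log K}$. A learner that uses the order can force $(1-o(1))\sqrt{2\log K}$. The upper bound comes from a scale-invariant exponential inequality that depends only on the effective number of versions. For signals normalized by their absolute bounds, it holds at every sample size. For $d\ge2$ jointly evaluated quantities and large cohorts, the worst-case frozen Wald statistic has order $d\log K$, although for unrestricted martingales it can grow linearly in $K$. The constants in our finite-sample bounds are too large for numerical calibration.

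## 1 Introduction

An organization refits its targeting model whenever a cohort of trial data is complete. Before joining the training set, each cohort is used to evaluate the current version. After $K$ cohorts, the organization averages the evaluations and reports the standard error that would apply if the versions had been fixed in advance.

Anonymous (2027) call this analysis *frozen* and show that it can undercover, because one evaluation error can influence the scale of the next. Their two-cohort example loses about half a percentage point of coverage. Their radial bound restores coverage for all version weights at once, with a standard-error multiplier that grows like $\sqrt{K/2}$. This leaves open how much harm feedback can do over many refits.

For unrestricted martingales, the answer is discouraging. The squared studentized error can grow like $\log K$, and its analogue for two quantities can grow like $K$ (Chen et al., 2026). A refit, however, usually has additional structure. Regressions, forests, and boosted trees are trained on the pooled sample and need not know which observation came from which cohort. We call such a learner *order-blind*. It may be arbitrarily unstable, and it trains on all the data used in earlier evaluations.

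We show that order-blindness reduces the worst-case cost of feedback exponentially. With i.i.d. data and large cohorts of equal size, $\log K$ becomes $(2+o(1))\log\log K$ for one quantity, and $K$ becomes $\log K$ in any fixed higher dimension. Both rates are attained, as is the constant two. Selecting one version by an order-blind training criterion has a cost that stays bounded as $K$ grows.

**Related work.** Proschan & Hunsberger (1995) computed the worst-case size of a pooled two-stage test. Dividing each error by its conditional standard deviation restores a normal limit, but prescribes the version weights (Luedtke & van der Laan, 2016; Wager, 2025).

Mixture bounds allow arbitrary predictable weights. They pay an iterated logarithm of the variance relative to a preset scale, or a term involving a regularizing matrix (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011; Howard et al., 2021; Whitehouse et al., 2026). They already give our upper rates when the variance, or each eigenvalue, lies in a known range whose endpoints have ratio polynomial in $K$. Our bounds need no such range, which is what allows them to cover selection.

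The closest work is Chen et al. (2026), who study scale-invariant bounds. For a scalar martingale $S$ driven by $K$ fair signs, with quadratic variation $V$, they prove $Ee^{S^2/(4V)}\le\sqrt e\,K$ and show that $E(S^2/V)$ can have order $\log K$. In higher dimensions they prove a linear lower bound, and recover sublinear bounds when the conditional laws of the covariates are smooth. We assume no smoothness.

Our proofs use several established ideas. Conditioning on unordered samples is central to conformal prediction (Vovk et al., 2005), and swapping observations goes back to Vapnik & Chervonenkis (1971). Hardy's inequality appears in the study of bridge drifts by Jeulin & Yor (1979). The filter in Appendix C is a discrete one-sided reproducing formula in the manner of Rychkov (1999).

## 2 What a pooled refit can remember

Cohort $k$ consists of observations $O_{k,1},\dots,O_{k,m}$. All observations are i.i.d. with law $P$ on a standard Borel space. An independent seed $\zeta$ contains the learner's randomness and any burn-in data. The *bag* $\mathcal B_k$ is the unordered collection of all observations in the first $k$ cohorts; it is empty for $k\le0$.

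An object belonging to version $k$ is **order-blind** if it is a measurable function of $(\zeta,\mathcal B_{k-1})$. That function may depend on $k$, $m$, and $P$. Any training algorithm becomes order-blind if it starts from scratch on a sorted and then reshuffled copy of its data.

Let $f_k$ be the centered evaluation signal of version $k$, multiplied by its unnormalized weight. Writing $Pf=\int f\,dP$, we have $Pf_k=0$. The pooled error and the frozen statistic are

$$S=\sum_{k=1}^K\sum_{i=1}^m f_k(O_{k,i}),\qquad T=\frac{S}{\{m\sum_kPf_k^2\}^{1/2}}. \tag{1}$$

We read $0/0$ as zero. Normalizing the weights to sum to one does not change $T$, even though the normalizer depends on later cohorts.

The **large-cohort regime** fixes $K$, lets $m\to\infty$, and requires that, for some $\delta>0$ and every $k$,

$$P|f_k|^{2+\delta}\big/(Pf_k^2)^{1+\delta/2}=O_p(1). \tag{2}$$

Limits in $K$ are taken afterwards.

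First consider a learner that remembers its evaluations. Let $Z_k$ be the standardized error of a fixed signal on cohort $k$, and give version $k$ weight $t^k\mathbf 1\{Z_j\le c\text{ for all }j<k\}$. For large $t$, the statistic $T$ is close to the first $Z_k$ that exceeds $c$. With large cohorts and $c=(1-\varepsilon)\sqrt{2\log K}$, such a cohort exists with probability tending to one as $K$ grows.

An order-blind learner cannot look up $Z_j$. It can, however, store a recent error in a rapidly oscillating function of the bag. That record decays as further data arrive, so successive attempts must become shorter. Nearly $\log K$ attempts still fit.

**Proposition 1** (Feedback through pooled data). *For every $\varepsilon>0$ and all sufficiently large $K$, there are a randomized trial with no treatment effect and bounded order-blind signals satisfying (2) such that*

$$\liminf_{m\to\infty}\Pr\{T\ge(1-\varepsilon)\sqrt{2\log\log K}\}\ge1-\varepsilon.$$

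The coverage of a frozen interval with a fixed critical value can therefore be arbitrarily close to zero. Appendix D.1 gives the construction. The next section shows that no order-blind learner does asymptotically more harm.

## 3 Bounds for the frozen statistic

### 3.1 One pooled value

Let $\sigma_k$ be any finite order-blind scale with $Pf_k^2\le\sigma_k^2$, and put

$$V=m\sum_k\sigma_k^2,\qquad K_{\rm eff}=\frac{(\sum_k\sigma_k)^2}{\sum_k\sigma_k^2}\in[1,K],$$

with $K_{\rm eff}=1$ if $V=0$. For the analysis only, extend the data to $14K$ cohorts, and let $\widehat P_l$ be the empirical law of cohort $l$. Define

$$\mathcal E=\{\widehat P_lf_k^2\le\sigma_k^2\ \text{ for all }1\le k\le K,\ k\le l\le14K\}.$$

If $|f_k|\le\sigma_k$, this event always holds, even for $m=1$. In the large-cohort regime, take $\sigma_k^2=(1+\eta)Pf_k^2$ with any fixed $\eta>0$. The law of large numbers, applied conditionally on $f_k$, then gives $\Pr(\mathcal E)\to1$.

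**Theorem 2** (Iterated logarithm for order-blind learners). *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that, for all $K$, $m$, $P$, and order-blind $(f_k,\sigma_k)$ as above,*

$$E\left[\mathbf 1_{\mathcal E}\,\frac{\exp\{\gamma S^2/(2V)\}}{\log(eK_{\rm eff})}\right]\le C_\gamma. \tag{3}$$

Inequality (3) contains no reference scale, and its constant does not depend on $K$. By Markov's inequality, with probability at least $1-\alpha-\Pr(\mathcal E^c)$,

$$\frac{S^2}{V}\le\frac2\gamma\Big\{\log\log(eK_{\rm eff})+\log\frac{C_\gamma}\alpha\Big\}. \tag{4}$$

**Corollary 3** (Worst-case critical value). *Fix $\alpha\in(0,1)$. Let $c_K(\alpha)$ be the infimum of the constants $c$ for which $\limsup_m\Pr(|T|>c)\le\alpha$ for every order-blind learner in the large-cohort regime. As $K\to\infty$,*

$$c_K(\alpha)=(1+o(1))\sqrt{2\log\log K}.$$

The upper bound is (4) with $\gamma$ near one and $\eta$ near zero. The lower bound is Proposition 1.

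### 3.2 Reveal the scale without revealing the error

The difficulty in (3) is that $V$ depends on the whole learned path. Conditioning on that path could reveal every evaluation error. We instead condition on the training bags of a sparse set of versions, called *anchors*.

Order-blindness makes the scales of the anchors known. Between anchors, the observations remain in uniformly random order. The error $S$ therefore splits into a martingale and a drift caused by sampling without replacement.

Dense anchors identify $V$ but create substantial drift. Sparse anchors create little drift but may miss every version that carries weight. Hardy's inequality resolves this conflict. Whatever the sequence of scales, a fixed fraction of the influential versions have little weight immediately before them. One anchor at such a version locates $V$ and adds almost no drift. What remains is to choose the anchor density among about $\log K_{\rm eff}$ dyadic values, and this choice produces the denominator in (3). Appendix B gives the proof.

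### 3.3 Several pooled values

Joint inference is needed when gain and cost are both estimated and their exchange rate is chosen later. Let $f_k$ now take values in $\mathbb R^d$, with mean zero and covariance $\Sigma_k$. Put $V=m\sum_k\Sigma_k$ and $\sigma_k(\theta)^2=\theta^\top\Sigma_k\theta$. The frozen Wald statistic is $S^\top V^\dagger S$, where $\dagger$ denotes the pseudoinverse.

Let $\mathcal E'$ be the event that, for all $\theta$, all $k,k'\le K$, and all $l$ with $\max(k,k')\le l\le14K$,

$$\big|(\widehat P_l-P)\{(\theta^\top f_k)(\theta^\top f_{k'})\}\big|\le\frac{\sigma_k(\theta)\sigma_{k'}(\theta)}{\log(eK)}.$$

This event always holds if $f_k$ is an order-blind vector times a fair sign read from the observation. Its probability tends to one for fixed $K,d$ and $m\to\infty$ when $P\|(\Sigma_k^\dagger)^{1/2}f_k\|^{2+\delta}=O_p(1)$.

**Theorem 4** (Joint bound without regularization). *There is a universal constant $C$ such that, for all $K,m,d,P$ and order-blind $f_k$ as above,*

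$$E\left[\mathbf 1_{\mathcal E'}\exp\Big\{\frac{S^\top V^\dagger S}{C\log(eK)}\Big\}\right]\le2^{d/2}. \tag{5}$$

Thus $S^\top V^\dagger S\le C\log(eK)\{d+\log(1/\alpha)\}$ with probability at least $1-\alpha-\Pr(\mathcal E'^c)$. No condition number enters. The next result shows that the order is correct and that the iterated logarithm is special to one dimension.

**Proposition 5** (A second value costs a logarithm). *For every $d\ge2$ and $m\ge1$, there are order-blind signals with $\|(\Sigma_k^\dagger)^{1/2}f_k\|^2\le d$ such that, as $K\to\infty$ and uniformly in $m$ and $d$,*

$$S^\top V^\dagger S\ge(1-o_p(1))(d-1)\log K.$$

Logarithmic growth of this kind is familiar from adaptive regression (Lai & Wei, 1982). Here it is produced by a learner that sees only a running sum.

## 4 From error bounds to decisions

### 4.1 Selecting a version

Suppose each version has a real-valued, order-blind criterion $c_k$, such as its cross-validated value on its own training set. Let $\widehat k$ be the last maximizer of $c_k$. This choice can depend on the evaluation of version $\widehat k$, because all later criteria use its evaluation cohort.

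**Corollary 6** (Selection at bounded cost). *In the setting of Theorem 2, with all $\sigma_k>0$,*

$$E\left[\mathbf 1_{\mathcal E}\exp\Big\{\frac{\gamma}{2m\sigma_{\widehat k}^2}\Big(\sum_{i=1}^m f_{\widehat k}(O_{\widehat k,i})\Big)^2\Big\}\right]\le C_\gamma.$$

*Proof.* Multiply $(f_k,\sigma_k)$ by $\exp(t^2c_k+tk)$. This preserves order-blindness and $\mathcal E$. As $t\to\infty$, version $\widehat k$ dominates and $K_{\rm eff}\to1$. Apply Fatou's lemma to (3). ∎

A criterion that uses the order can instead select an error of about $\sqrt{2\log K}$ standard deviations, as in Section 2.

### 4.2 Targeting curves

Let $G_k(q)$ be the gain of version $k$ at budget $q$ in a finite grid $\mathcal Q$. Fix $K$ and let $m\to\infty$. Suppose

$$\widehat G_k(q)-G_k(q)=\widehat P_k\phi_{k,q}+o_p\{\mathrm{se}_k(q)\},\qquad \mathrm{se}_k(q)^2=P\phi_{k,q}^2/m>0,$$

where $\phi_{k,q}$ is centered, order-blind, and satisfies (2). Suppose also that $\widehat{\mathrm{se}}_k(q)/\mathrm{se}_k(q)\to_p1$. Proposition 4 of Anonymous (2027) supplies this expansion under their conditions A1–A4. Its influence function is order-blind whenever the fitted score and nuisance functions are.

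Take $\lambda_k=w_k/\sum_jw_j$, with order-blind $w_k\ge0$ that are not all zero. Equal weights and softmax weights $w_k=e^{tc_k}$ both qualify. Write $G^\lambda=\sum_k\lambda_kG_k$, define $\widehat G^\lambda$ likewise, and set

$$\widehat{\mathrm{se}}^\lambda(q)^2=\sum_k\lambda_k^2\,\widehat{\mathrm{se}}_k(q)^2,\qquad \widehat K(q)=\Big\{\sum_k\lambda_k\,\widehat{\mathrm{se}}_k(q)\Big\}^2\Big/\,\widehat{\mathrm{se}}^\lambda(q)^2.$$

**Corollary 7** (Frozen bands). *For each $\gamma\in(0,1)$ there is a constant $C'_\gamma$ such that, under these conditions, the intervals*

$$\widehat G^\lambda(q)\pm\widehat{\mathrm{se}}^\lambda(q)\left[\frac2\gamma\log\frac{C'_\gamma\,|\mathcal Q|\log\{e\widehat K(q)\}}{\alpha}\right]^{1/2}$$

*cover $G^\lambda(q)$ for all $q\in\mathcal Q$ with limiting probability at least $1-\alpha$.*

*Proof.* Fix $q$, and choose $\eta>0$ with $\gamma'=\gamma(1+\eta)<1$. Put $f_k=w_k\phi_{k,q}$ and $\sigma_k^2=(1+\eta)Pf_k^2$. Since $K$ is fixed, Cauchy–Schwarz gives

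$$\{\widehat G^\lambda(q)-G^\lambda(q)\}\big/\widehat{\mathrm{se}}^\lambda(q)=\sqrt{1+\eta}\;S/\sqrt V+o_p(1)$$

whatever the weights. Also $S/\sqrt V=O_p(1)$, $\widehat K(q)/K_{\rm eff}\to_p1$, and $\Pr(\mathcal E)\to1$. Apply (4) with $\gamma'$ and level $\alpha/|\mathcal Q|$, take $C'_\gamma=2C_{\gamma'}$, and sum over budgets. ∎

## 5 Conclusion

For i.i.d. cohorts of equal size, refitting without regard to order sharply limits what feedback can do. With large cohorts, the frozen statistic needs a critical value of $(1+o(1))\sqrt{2\log\log K}$, and the joint Wald statistic has worst-case order $d\log K$ for $d\ge2$.

Three limitations remain. The proof gives $C_\gamma=\exp\{O((1-\gamma)^{-2})\}$, so it identifies the cost of feedback without improving practical bands at small $K$. Weights chosen from the cohort-specific evaluations are not order-blind, and still need simultaneous bounds such as those of Anonymous (2027). Finally, we have not determined the leading constant for $d\ge2$.

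## A Conditioning on bags

Throughout, $C$ is a universal constant, and $c_\varepsilon,C_\varepsilon$ are positive constants depending only on $\varepsilon$. Their values may change between lines.

### A.1 Standard inequalities

For real $x$, we have $e^{x-x^2/6}\le1+x+x^2/3$ (Delyon, 2009). Sampling without replacement does not increase the expectation of a convex function of the sample sum, compared with sampling with replacement (Hoeffding, 1963, Theorem 4).

Let $y_1,\dots,y_m$ be i.i.d., or drawn without replacement, from a population with first two moments $\mu_1,\mu_2$. Applying these facts to the sum of $\lambda y_i-\lambda^2y_i^2/6$ gives, for every real $\lambda$,

$$E\exp\Big\{\lambda\sum_i(y_i-\mu_1)-\frac{\lambda^2}2\Big(\frac13\sum_iy_i^2+\frac23m\mu_2\Big)\Big\}\le1. \tag{6}$$

If $B$ is positive semidefinite and $\lambda\sim N(0,B^\dagger)$, Gaussian integration gives

$$E_\lambda\exp(\lambda^\top y-\lambda^\top B\lambda/2)=2^{-\operatorname{rank}(B)/2}\exp(y^\top B^\dagger y/4). \tag{7}$$

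Hardy's inequality (Hardy et al., 1952, Theorem 326) states that

$$\sum_i\Big(\frac{x_1+\dots+x_i}i\Big)^2\le4\sum_ix_i^2. \tag{8}$$

### A.2 Unused cohorts and swaps

**Lemma 8** (Cohorts used by no version). *Let finitely many centered, square-integrable, $\mathbb R^d$-valued functions $g_l$, $l\ge K$, and a positive semidefinite matrix $B$ be determined by the seed and the first $K-1$ cohorts. Put $Y=m\sum_l\widehat P_lg_l$. Suppose that, on an event $F$,*

$$m\sum_l\max\{\widehat P_l(\theta^\top g_l)^2,\ P(\theta^\top g_l)^2\}\le\theta^\top B\theta\quad\text{for all }\theta.$$

*Then $E[\mathbf 1_F\exp(Y^\top B^\dagger Y/4)]\le2^{d/2}$.*

*Proof.* Condition on the seed and the first $K-1$ cohorts. Independence and (6) give $E[\mathbf 1_F\exp(\lambda^\top Y-\lambda^\top B\lambda/2)]\le1$ for every $\lambda$. Integrate using (7). ∎

An *$h$-block* is a set of integers $(a,a+h]$ with $a$ a nonnegative multiple of $h$.

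**Lemma 9** (Contrasts between later cohorts). *Fix an integer $h\ge1$. Let finitely many $\mathbb R^d$-valued functions $\widetilde f_k$ each be determined by the seed and the bags $\mathcal B_{k-8h-1},\dots,\mathcal B_{k-1}$. Let $p_k(r)$ be deterministic coefficients supported on $h-1\le r\le4h-2$, with $\sum_rp_k(r)=0$. Put*

$$Y=m\sum_{k,r}p_k(r)\widehat P_{k+r}\widetilde f_k,\qquad \widehat\sigma_k(\theta)^2=\max_{k\le l<k+5h}\widehat P_l(\theta^\top\widetilde f_k)^2.$$

*There is $\Xi\ge0$ with $Ee^{\Xi^2}\le2^{d/2}$ such that, for all $\theta$,*

$$|\theta^\top Y|\le C\,\Xi\,\Big[m\sum_{h\text{-blocks }I}\Big\{\sum_{k\in I}\|p_k\|_2\,\widehat\sigma_k(\theta)\Big\}^2\Big]^{1/2}. \tag{9}$$

*Proof.* To the block $I=(a,a+h]$ attach the window $W_I=[a+h,a+5h)$ and the functions

$$g_l=\sum_{k\in I}p_k(l-k)\widetilde f_k,\qquad l\in W_I.$$

They sum to zero, and the block contributes $m\sum_{l\in W_I}\widehat P_lg_l$ to $Y$. For distinct $l,l'\in W_I$ and $i\le m$, define

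$$\Delta_{I,\{l,l'\},i}=(g_l-g_{l'})(O_{l,i})-(g_l-g_{l'})(O_{l',i}).$$

Because $\sum_lg_l=0$, summing these over all pairs and all $i$ gives $4h$ times the block's contribution.

Group the blocks by their index $b$ modulo $13$, and the pairs by $s=l+l'$ modulo $4h$. Let $Y_{b,s}$ be the sum of the $\Delta$'s in one group, and let $Q_{b,s}$ be the sum of their outer products. Then $Y=(4h)^{-1}\sum_{b,s}Y_{b,s}$.

Within a group, the pairs of observations are disjoint. Swapping $O_{l,i}$ and $O_{l',i}$ changes only bags with indices in $[a+h,a+5h-2]$. Block $I$ and earlier blocks use bags with indices at most $a+h-1$. Later blocks in the group use indices at least $a+13h-8h=a+5h$. The swap therefore leaves every $\widetilde f_k$ in the group unchanged. It reverses the sign of one $\Delta$, fixes the others, and preserves the law of the data.

We may thus attach independent fair signs to the $\Delta$'s of a group without changing their joint law. By $\cosh x\le e^{x^2/2}$ and (7), the variable $\Xi_{b,s}^2=Y_{b,s}^\top Q_{b,s}^\dagger Y_{b,s}/4$ satisfies $Ee^{\Xi_{b,s}^2}\le2^{d/2}$. Let $\Xi^2$ be the average of these $52h$ variables. Jensen's inequality gives $Ee^{\Xi^2}\le2^{d/2}$.

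Finally, put $b_{I,l}=\sum_{k\in I}|p_k(l-k)|\,\widehat\sigma_k(\theta)$. On every cohort in $W_I$, the empirical $L^2$ norm of $\theta^\top g_l$ is at most $b_{I,l}$. Hence

$$\theta^\top Q_{b,s}\theta\le8m\sum_I\sum_lb_{I,l}^2\le8m\sum_I\Big\{\sum_{k\in I}\|p_k\|_2\,\widehat\sigma_k(\theta)\Big\}^2.$$

Since $Y_{b,s}$ lies in the range of $Q_{b,s}$, we have $|\theta^\top Y_{b,s}|\le2\Xi_{b,s}(\theta^\top Q_{b,s}\theta)^{1/2}$. Summing proves (9). ∎

Below, $L=\lceil\log_2K\rceil$, and $u_j$ is the uniform probability on the lags $J_j=\{2^j-1,\dots,2^{j+1}-2\}$. In particular, $u_0$ is the unit mass at zero.

## B Proof of Theorem 2

### B.1 The martingale between anchors

Fix a deterministic set $\mathcal A\subseteq\{1,\dots,K\}$. Let $\mathcal G_{\mathcal A}$ be generated by the seed and the bags $\mathcal B_{a-1}$, $a\in\mathcal A$. By order-blindness, $\sigma_{\mathcal A}=\max_{a\in\mathcal A}\sigma_a$ is $\mathcal G_{\mathcal A}$-measurable. It is zero if $\mathcal A$ is empty.

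Put $\ell_k=\min\{a\in\mathcal A:a>k\}-k$, with $\ell_k=\infty$ if there is no later anchor. Let $\overline P_k$ be the empirical law of cohorts $k,\dots,k+\ell_k-1$, or $P$ if $\ell_k=\infty$. Define

$$D_{\mathcal A}=m\sum_k\overline P_kf_k,\qquad M_{\mathcal A}=S-D_{\mathcal A},\qquad R_{\mathcal A}(v)=\sqrt{\frac v{v+V}}\exp\Big\{\frac{M_{\mathcal A}^2}{2(v+V)}\Big\},$$

with $R_{\mathcal A}(0)=0$.

**Lemma 10.** *For every $\mathcal G_{\mathcal A}$-measurable $v\ge0$, $E[\mathbf 1_{\mathcal E}R_{\mathcal A}(v)]\le1$.*

*Proof.* Given $\mathcal G_{\mathcal A}$ and the first $k-1$ cohorts, both $f_k$ and $\overline P_k$ are known. Cohort $k$ is a sample without replacement from the population defining $\overline P_k$, or an i.i.d. sample from $P$ if $\ell_k=\infty$. Iterating (6) gives

$$E\{\exp(\lambda M_{\mathcal A}-\lambda^2\widetilde V/2)\mid\mathcal G_{\mathcal A}\}\le1,\qquad \widetilde V=m\sum_k\Big(\frac13\widehat P_kf_k^2+\frac23\overline P_kf_k^2\Big).$$

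On $\mathcal E$, we have $\widetilde V\le V$. Integrate over $\lambda\sim N(0,1/v)$. ∎

### B.2 The drift

Put $\omega_{kj}=\min(2^{j/2}/\ell_k,\,2^{-j/2})$. For a nonnegative vector $x$, define

$$\beta_j(x)=\Big\{\sum_{2^j\text{-blocks }I}\Big(\sum_{k\in I}\omega_{kj}x_k\Big)^2\Big\}^{1/2}.$$

This function is subadditive in $x$. Cauchy–Schwarz within blocks, the bound $\beta_j(x)\le\sum_k\omega_{kj}x_k$, and two geometric sums give

$$\beta_j(x)\le\|x\|_2,\qquad \beta_j(x)\le2^{-j/2}\|x\|_1,\qquad \sum_j\beta_j(x)\le C\sum_kx_k\ell_k^{-1/2}. \tag{10}$$

**Lemma 11.** *There are variables $\Xi_{\mathcal A,j}\ge0$ with $E[\mathbf 1_{\mathcal E}e^{\Xi_{\mathcal A,j}^2}]\le\sqrt2$ such that, on $\mathcal E$,*

$$|D_{\mathcal A}|\le C\sqrt m\sum_{j=0}^L\Xi_{\mathcal A,j}\,\beta_j(\sigma).$$

*Proof.* Versions with $\ell_k=\infty$ contribute zero and receive zero coefficients. For the others, let $p_k$ be uniform on $\{0,\dots,\ell_k-1\}$, so that $D_{\mathcal A}=m\sum_{k,r}p_k(r)\widehat P_{k+r}f_k$.

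Let $\mu_{kj}=\min\{1,(2^j-1)/\ell_k\}$, the mass of $p_k$ below $J_j$. Set

$$p_k^{(j)}=p_k\mathbf 1_{J_j}+\mu_{kj}u_j-\mu_{k,j+1}u_{j+1}\quad(j<L),\qquad p_k^{(L)}=u_L.$$

We have $\mu_{k0}=0$, and $\mu_{kL}=1$ because $\ell_k\le K-1$. Hence $p_k=\sum_{j\le L}p_k^{(j)}$. Moreover $\|p_k^{(j)}\|_2\le C\omega_{kj}$, since $p_k\mathbf 1_{J_j}$ vanishes unless $2^j\le\ell_k$.

For $j<L$, the coefficients $p_k^{(j)}$ sum to zero and are supported on $J_j\cup J_{j+1}$. Apply Lemma 9 with $h=2^j$ and $\widetilde f_k=f_k$. On $\mathcal E$, its empirical scales are at most $\sigma_k$.

For $j=L$, only cohorts $l\ge K$ appear. Apply Lemma 8 with $g_l=\sum_kp_k^{(L)}(l-k)f_k$, $F=\mathcal E$, and $B=m\beta_L(\sigma)^2$. Its hypothesis follows from the triangle inequality, because all versions lie in one $2^L$-block and $\|p_k^{(L)}\|_2=\omega_{kL}$. ∎

### B.3 Anchors that create little drift

The next lemma concerns a fixed vector of scales. Only the anchors are random.

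**Lemma 12.** *Let $\varepsilon>0$ be smaller than a universal constant. Let $\sigma\ge0$ satisfy $\|\sigma\|_2=1$, and put $\Lambda=\lceil\log_2(\|\sigma\|_1^2/\varepsilon^2)\rceil$. There are an integer $r\in[-2,\Lambda]$ and a decomposition $\sigma=\sigma'+\sigma''$ into nonnegative vectors, with $\|\sigma''\|_2\le C\varepsilon/\Lambda$, that have the following property.*

*Put $\nu=2^r$, and include each version in $\mathcal A$ independently with probability $\varepsilon^2/(4\nu)$. With probability at least $c_\varepsilon$,*

$$\sum_k\sigma_k'\ell_k^{-1/2}\le4\varepsilon,\qquad \varepsilon^4\Lambda^{-6}\le\nu\sigma_{\mathcal A}^2\le C_\varepsilon. \tag{11}$$

*Proof. Removing small scales.* Let $\kappa=\varepsilon^2\Lambda^{-3}$. For powers of two $t\ge1/4$, put

$$\mu(t)=\sum_k\sigma_k\mathbf 1\{\sigma_k\ge\kappa/\sqrt t\}.$$

Let $\nu$ be the largest such $t$ with $\mu(t)\ge\sqrt t$, or $1/4$ if there is none. Then $\nu\le\|\sigma\|_1^2$. Let $\sigma'$ keep the entries that are at least $\kappa/\sqrt\nu$, and let $\sigma''$ keep the rest.

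For $t\ge\nu$, the entries in $[\kappa/\sqrt{2t},\,\kappa/\sqrt t)$ have sum of squares at most

$$\frac\kappa{\sqrt t}\,\mu(2t)\le\kappa\min\big(\sqrt2,\ \|\sigma\|_1/\sqrt t\big).$$

Summing over $t$ gives $\|\sigma''\|_2^2\le C\kappa\Lambda=C\varepsilon^2/\Lambda^2$. For small $\varepsilon$ this is at most $1/2$, so $\|\sigma'\|_1\ge\|\sigma'\|_2^2\ge1/2$. In both cases of the definition of $\nu$, therefore,

$$\sqrt\nu\le\|\sigma'\|_1\le\mu(2\nu)<\sqrt{2\nu}. \tag{12}$$

*Counting quiet versions.* Let $a_1<\dots<a_n$ be the support of $\sigma'$. By (12) and Cauchy–Schwarz, $n\ge\nu$. Call a support point $a$ *quiet* if

$$\sum_{k<a}\sigma_k'(a-k)^{-1/2}\le\varepsilon.$$

Let $g$ be the number of quiet points. The first support point is quiet, so $g\ge1$.

Put $s_i=\sum_{j\le i}\sigma'_{a_j}$, and let $B_i$ be the set of points among $a_1,\dots,a_i$ that are not quiet. The sum of $x^{-1/2}$ over any $b$ distinct positive integers is at most $2\sqrt b$. Hence

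$$\varepsilon|B_i|\le\sum_{a\in B_i}\sum_{k<a}\sigma_k'(a-k)^{-1/2}\le2s_i\sqrt{|B_i|}.$$

For $i\ge2g$, we have $|B_i|\ge i/2$ and thus $s_i^2\ge\varepsilon^2i/8$. Hardy's inequality (8) now gives

$$4\ge\sum_{2g\le i\le n}\frac{\varepsilon^2}{8i}\ge\frac{\varepsilon^2}8\log\frac n{2g}.$$

Consequently $g\ge\frac12e^{-32/\varepsilon^2}\nu$.

*Drawing the anchors.* Fix a set $\mathcal N$ of $\min(g,\lceil\nu\rceil)$ quiet points, so that $c_\varepsilon\nu\le|\mathcal N|\le4\nu$. Write $\pi=\varepsilon^2/(4\nu)$. The probability that $\mathcal A$ contains exactly one point $a$ of $\mathcal N$ is at least $\pi|\mathcal N|(1-\varepsilon^2)\ge c_\varepsilon$.

Let $\ell_k'$ be the gaps defined by $\mathcal A\setminus\mathcal N$. Since $\Pr(\ell_k'\le x)\le\pi x$,

$$E(\ell_k')^{-1/2}\le\int_0^1\min(1,\pi/y^2)\,dy\le2\sqrt\pi.$$

By (12) and Markov's inequality, $\sum_k\sigma_k'(\ell_k')^{-1/2}\le3\varepsilon$ with probability at least $1/2$. This event is independent of $\mathcal A\cap\mathcal N$, so the two events hold together with probability at least some $p_\varepsilon>0$.

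On their intersection, $\ell_k^{-1/2}\le(\ell_k')^{-1/2}+\mathbf 1\{k<a\}(a-k)^{-1/2}$. Quietness of $a$ gives the first part of (11). Also $\nu\sigma_{\mathcal A}^2\ge\nu\sigma_a^2\ge\kappa^2$.

Finally, $E\sigma_{\mathcal A}^2\le E\sum_{k\in\mathcal A}\sigma_k^2=\pi$. The event $\nu\sigma_{\mathcal A}^2>1/p_\varepsilon$ therefore has probability at most $p_\varepsilon/4$. Removing it completes the proof. ∎

### B.4 Averaging over anchor sets

Fix a small $\varepsilon$. For $\nu=2^r$ and each deterministic $\mathcal A$, define

$$H_{\nu,\mathcal A}=\sum_{i\in\mathbb Z}\frac{R_{\mathcal A}(2^i\nu m\sigma_{\mathcal A}^2)}{(1+|i|)^2}+\sum_{j=0}^L\frac{e^{\Xi_{\mathcal A,j}^2}}{(1+j)^2}.$$

Let $E_\nu$ average over the anchor sets of Lemma 12 with the data held fixed, and put

$$H=\sum_{r\ge-2}(r+3)^{-1-\varepsilon}\,E_{2^r}H_{2^r,\mathcal A}.$$

These mixing weights do not depend on the data. Lemmas 10 and 11 therefore give $E[\mathbf 1_{\mathcal E}H]\le C_\varepsilon$.

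Now fix a realization in $\mathcal E$ with $V>0$, and apply Lemma 12 to $\sigma/\|\sigma\|_2$. Then $\Lambda=\lceil\log_2(K_{\rm eff}/\varepsilon^2)\rceil$. The sets satisfying (11) have probability at least $c_\varepsilon$, so one of them satisfies

$$H_{\nu,\mathcal A}\le C_\varepsilon\Lambda^{1+\varepsilon}H.$$

Fix this set. Put $H_1=C_\varepsilon\Lambda^{1+2\varepsilon}(1+H)$, with $C_\varepsilon$ sufficiently large.

*Martingale.* Choose $i$ so that $v=2^i\nu m\sigma_{\mathcal A}^2$ lies in $(\varepsilon V/2,\varepsilon V]$. By (11), $|i|\le C_\varepsilon+6\log_2\Lambda$, so $(1+|i|)^2\le C_\varepsilon\Lambda^\varepsilon$. The corresponding term of $H_{\nu,\mathcal A}$ gives

$$M_{\mathcal A}^2\le2(1+\varepsilon)V\log H_1.$$

*Drift.* We have $\Xi_{\mathcal A,j}^2\le\log H_1+2\log(1+j)$ and $H_1\ge\Lambda\ge2$. For $j\le\Lambda$, this gives $\Xi_{\mathcal A,j}\le C\sqrt{\log H_1}$. Use the third bound in (10) for $\sigma'$ and the first for $\sigma''$ to obtain

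$$\sqrt m\sum_{j\le\Lambda}\beta_j(\sigma)\le C\{4\varepsilon+(\Lambda+1)\varepsilon/\Lambda\}\sqrt V\le C\varepsilon\sqrt V.$$

For $j>\Lambda$, the second bound in (10) gives $\sqrt m\,\beta_j(\sigma)\le\varepsilon2^{-(j-\Lambda)/2}\sqrt V$, while $\Xi_{\mathcal A,j}^2\le C(j-\Lambda)\log H_1$. Lemma 11 yields

$$|D_{\mathcal A}|\le C\varepsilon\sqrt{V\log H_1}.$$

Together these bounds give $S^2/(2V)\le(1+C\varepsilon)^2\log H_1$. Choose $\varepsilon$ so that $\gamma(1+C\varepsilon)^2(1+2\varepsilon)\le1$. Then

$$\exp\{\gamma S^2/(2V)\}\le H_1^{1/(1+2\varepsilon)}\le C_\varepsilon\log(eK_{\rm eff})\,(1+H).$$

The outer inequality is trivial when $V=0$. Divide by $\log(eK_{\rm eff})$ and take expectations on $\mathcal E$. ∎

## C Proof of Theorem 4

Identify a finite sequence of lag coefficients with the polynomial $p(z)=\sum_rp(r)z^r$, and write

$$S[p]=m\sum_{k,r}p(r)\widehat P_{k+r}f_k.$$

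Then $S=S[u_0]$. The cubic $\chi(x)=3x^2-2x^3$ satisfies $\chi(1)=1$ and

$$\chi(x)-\chi(y)=(x-y)\psi(x,y),\qquad \psi(x,y)=3(x+y)-2(x^2+xy+y^2).$$

With $\psi_j=\psi(u_j,u_{j+1})$, telescoping gives

$$S=\sum_{j=0}^LY_j,\qquad Y_j=S[(u_j-u_{j+1})\psi_j]\quad(j<L),\qquad Y_L=S[\chi(u_L)].$$

**The filters share the variance.** The polynomial $\psi_j$ has degree at most $8\cdot2^j$, and its absolute coefficients sum to at most $12$. For $0<|t|\le\pi$,

$$|u_j(e^{\mathrm it})-1|\le2^{j+1}|t|,\qquad |u_j(e^{\mathrm it})|\le\pi/(2^j|t|).$$

The function $\psi$ is Lipschitz on the unit bidisc and vanishes at both $(1,1)$ and $(0,0)$. Hence $|\psi_j(e^{\mathrm it})|\le C\min\{2^j|t|,(2^j|t|)^{-1}\}$, and $\sum_j|\psi_j(e^{\mathrm it})|^2\le C$.

Set $f_k=0$ outside $1,\dots,K$, and define $\widetilde f_{j,k}=\sum_r\psi_j(r)f_{k-r}$. Parseval's identity, applied at each observation and integrated under $P$, gives

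$$m\sum_j\sum_kP(\theta^\top\widetilde f_{j,k})^2\le C\,\theta^\top V\theta. \tag{13}$$

**Terms with $j<L$.** Changing the summation index gives

$$Y_j=m\sum_{k,r}(u_j-u_{j+1})(r)\,\widehat P_{k+r}\widetilde f_{j,k}.$$

Lemma 9 applies with $h=2^j<K$ and uses no cohort beyond $K+13h\le14K$. Since $\|u_j-u_{j+1}\|_2^2=3/(2h)$, Cauchy–Schwarz within blocks gives

$$|\theta^\top Y_j|\le C\,\Xi_j\sqrt{v_j(\theta)},\qquad v_j(\theta)=m\sum_k\widehat\sigma_{j,k}(\theta)^2,\qquad Ee^{\Xi_j^2}\le2^{d/2}.$$

Here $\widehat\sigma_{j,k}$ is the empirical scale of $\widetilde f_{j,k}$ in that lemma. On $\mathcal E'$,

$$\widehat\sigma_{j,k}(\theta)^2\le P(\theta^\top\widetilde f_{j,k})^2+\frac1{\log(eK)}\Big\{\sum_r|\psi_j(r)|\,\sigma_{k-r}(\theta)\Big\}^2.$$

Equation (13) and Young's convolution inequality imply

$$\sum_{j<L}v_j(\theta)\le\Big\{C+\frac{144L}{\log(eK)}\Big\}\theta^\top V\theta\le C\,\theta^\top V\theta.$$

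**The last term.** The coefficients of $\chi(u_L)$ are supported on lags from $K-1$ to $12K$, and their absolute values sum to at most $5$. On $\mathcal E'$, we have $\widehat P_l(\theta^\top f_k)^2\le2\sigma_k(\theta)^2$. By Young's inequality, Lemma 8 applies with $B=50V$. Thus, for $\theta$ in the range of $V$,

$$|\theta^\top Y_L|\le C\,\Xi_L(\theta^\top V\theta)^{1/2},\qquad E[\mathbf 1_{\mathcal E'}e^{\Xi_L^2}]\le2^{d/2}.$$

Apply Cauchy–Schwarz over $j$ and take $\theta=V^\dagger S$. On $\mathcal E'$, this gives $S^\top V^\dagger S\le C\sum_{j=0}^L\Xi_j^2$. Jensen's inequality for the average of these $L+1\le C\log(eK)$ terms proves (5). ∎

## D Learners that attain the bounds

### D.1 Proof of Proposition 1

**The trial.** Put $R=\lfloor\log K/(12\log\log K)\rfloor$, so that $\log R\sim\log\log K$. Arrange $R$ consecutive rounds. Round $j$ has $n_j=R^{10(R+1-j)}$ cohorts and ends at cohort $e_j$. The total length is at most $2R^{10R}\le K$ for large $K$. Any remaining versions receive weight zero.

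Let $X$ be uniform on an array with $R$ rows and $N$ columns. Let the treatment $A$ be an independent Bernoulli$(1/2)$ variable, and let both potential outcomes be zero. For a cell $x$, put

$$\xi_k(x)=\sqrt{RN/m}\,\sum_i(2A_{k,i}-1)\mathbf 1\{X_{k,i}=x\}.$$

The seed contains independent uniform angles $\vartheta_0(x)$. For $x$ in row $j$, set $s_j^2=R/n_j$ and

$$\vartheta_k(x)=\vartheta_0(x)+s_j\sum_{l\le k}\xi_l(x),\qquad Z_k^j=\sqrt{2/N}\sum_{x\in\text{row }j}\sin\vartheta_k(x).$$

These are functions of the seed and $\mathcal B_k$.

**The learner.** Put $\rho_j=e^{-s_j^2/2}$, and choose $c$ with $1-\Phi(c)=(\log R)/R$. Then $c\sim\sqrt{2\log\log K}$. For $k$ in round $j$, define

$$\Gamma_k=\sqrt{2R}\,(2A-1)\cos\{\vartheta_{k-1}(X)\}\,\mathbf 1\{X\in\text{row }j\},$$

$$a_k=s_j\rho_j^{\,e_j-k+1},\qquad w_k=R^{2j}a_k\,\mathbf 1\{Z_{k-1}^i<c\text{ for all }i<j\},\qquad f_k=w_k\Gamma_k.$$

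The signal $\Gamma_k$ is an augmented inverse-probability signal for the average treatment effect. Indeed, using one outcome regression $\widehat\mu$ in both arms gives the signal $-2(2A-1)\widehat\mu(X)$.

Each $f_k$ is bounded, centered, and order-blind. The angles $\vartheta_{k-1}(x)$ are independent and uniform. Hence $P\Gamma_k^2=(2/N)\sum_{x\in\text{row }j}\cos^2\vartheta_{k-1}(x)$ is almost surely positive, with a law that does not depend on $m$. Condition (2) follows.

**The Gaussian limit.** As $m\to\infty$, the $\xi_k(x)$ converge jointly to independent standard normals. For $k$ in round $j$, the normalized evaluation is

$$y_k=\sqrt m\,\widehat P_k\Gamma_k=\sqrt{2/N}\sum_{x\in\text{row }j}\cos\{\vartheta_{k-1}(x)\}\,\xi_k(x).$$

Next let $N\to\infty$. Then $P\Gamma_k^2\to_p1$, and the central limit theorem over cells makes $(y_k,Z_k^j)$ jointly Gaussian, with independent rows. Within row $j$, integrating over the initial angle gives

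$$EZ_k^jZ_l^j=\rho_j^{|k-l|},\qquad Ey_ky_l=\mathbf 1\{k=l\},\qquad Ey_kZ_{e_j}^j=a_k.$$

In both limits, $T$ is an almost surely continuous function of these variables and the variances, since no $Z_k^j$ has an atom at $c$. It suffices to prove that $T\ge(1-o_p(1))c$ in the Gaussian limit as $K\to\infty$. For each $K$, we then fix a sufficiently large $N$.

**Recording a round.** Let $U_j=\sum_{k\in\text{round }j}a_ky_k$. Then

$$\sum_{k\in\text{round }j}a_k^2=\frac{s_j^2}{e^{s_j^2}-1}(1-e^{-R}),\qquad E(U_j-Z_{e_j}^j)^2=1-\sum_{k\in\text{round }j}a_k^2\le R^{-9}+e^{-R}.$$

At most $2n_jR^{-10}$ cohorts lie in later rounds. The sequence $Z_k^j$ is a stationary Gaussian autoregression. Doob's inequality for the martingale $\rho_j^{-t}Z_{e_j+t}^j$ gives

$$E\max_{e_j\le k\le e_R}|Z_k^j-Z_{e_j}^j|^2\le CR^{-9}.$$

By union bounds, with probability tending to one, every round satisfies

$$|U_j-Z_{e_j}^j|\le1,\qquad |U_j|\le R,\qquad \max_{e_j\le k\le e_R}|Z_k^j-Z_{e_j}^j|\le R^{-2}<|Z_{e_j}^j-c|.$$

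With probability at least $1-1/R$, some $Z_{e_j}^j$ exceeds $c$. Let $J$ be the first such round. On these events, the indicator in $w_k$ equals one throughout rounds $1,\dots,J$ and zero afterwards. Therefore

$$T\ge\frac{R^{2J}(c-1)-2R^{2J-1}}{R^{2J}(1+2R^{-4})^{1/2}}=(1-o(1))\sqrt{2\log\log K}.\qquad∎$$

### D.2 Proof of Proposition 5

Let $O$ be uniform on $\{-1,1\}^{d-1}$. Put $\xi_k=m^{-1/2}\sum_iO_{k,i}$ and $W_k=\sum_{l\le k}\xi_l$, and define

$$f_k(O)=\frac{(-W_{k-1}^\top O,\ O)}{K-k+1}\in\mathbb R^d.$$

This signal is order-blind. It is an injective linear image of $O$, so its whitened version has squared norm $d-1$.

Take $\theta=(1,W_K)$, and let $\bar\xi_k$ be the average of $\xi_k,\dots,\xi_K$. Then $\theta^\top f_k(O)=\bar\xi_k^\top O$. Since $S$ lies in the range of $V$,

$$S^\top V^\dagger S\ge\frac{(\theta^\top S)^2}{\theta^\top V\theta}=\frac{(\sum_k\bar\xi_k^\top\xi_k)^2}{\sum_k\|\bar\xi_k\|^2}.$$

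Let $\mathsf A$ be the $K\times K$ matrix taking a sequence to its suffix averages, and put $h_K=\sum_{k\le K}1/k$. Then $\operatorname{tr}\mathsf A=\|\mathsf A\|_F^2=h_K$, and (8) gives $\|\mathsf A\|_{\rm op}\le2$.

The two sums in the last display are sums of $d-1$ independent quadratic forms, with matrices $\mathsf A$ and $\mathsf A^\top\mathsf A$. Both have mean $(d-1)h_K$. The coordinates of the $\xi_k$ are independent, with mean zero, variance one, and fourth moment at most three. Both sums therefore have variance at most $8(d-1)h_K$. Chebyshev's inequality and $h_K\sim\log K$ complete the proof. ∎
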